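\documentclass[a4paper,10pt]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\begin{document}
\title{A short convergence proof for Nevanlinna's iteration scheme for monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nevanlinna's explicit scheme for an everywhere defined maximal monotone operator in a Hilbert space converges strongly to the zero of least norm, and escapes to infinity when there is no zero. We give a short and complete proof of his theorem. It quotes only Minty's theorem and the uniform boundedness principle.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of the theorem of Nevanlinna [7] on computing zeros of a maximal monotone operator $A$ defined on all of a Hilbert space. The operator need be neither continuous nor bounded on bounded sets, whereas the earlier schemes of [6] required one or the other. The scheme takes explicit steps for $A+\theta I$ until an error bound reaches a tolerance, and then lowers $\theta$. The steps shrink where $A$ is large, so the main difficulty is to show that every tolerance is reached.

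The only earlier proof we know is the one in [7], which settles this point by outlining an argument of Perov and Yurgelas [8]. (We know that argument through this outline.) Assuming that a tolerance is never reached, one identifies the active branch of the step size rule and shows that the residuals tend to infinity. Rockafellar's local boundedness theorem [9] keeps the iterates away from the solution, a quoted lemma on angles gives a second contraction estimate, and this estimate forces the path to have finite length. Local boundedness at its endpoint gives a contradiction. A second quoted lemma, which rests on the theory of the Yosida approximation of $A^{-1}$, handles the limit $\theta\to0$.

We keep the error bound of [7] and the aim of showing that the path has finite length, but we get the length from a single telescoping sum, (3.7) below. One inequality, Lemma 1, turns this sum into the length and also gives the contradiction. The angle lemma, the second contraction estimate, the preparations for them and the appeal to Rockafellar's theorem all drop out. The limit $\theta\to0$ is treated, with or without zeros, by one algebraic identity. Our two lemmas are known in substance; both are proved in full and credited where they appear.

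\section{Iteration scheme}

Throughout, $H$ is a real Hilbert space and $A$ is a possibly multivalued operator with $D(A)=H$. It is monotone,
\begin{equation}
(y-y',x-x')\ge0\quad\text{whenever } y\in Ax,\ y'\in Ax',
\end{equation}
and maximal, meaning that it has no proper monotone extension. The parameters are positive numbers $\theta_\mu$, $\mu\ge0$, decreasing to $0$, for which the numbers
$$
\rho_\mu=\frac1{\theta_{\mu+1}}-\frac1{\theta_\mu}
$$
are positive and decrease to $0$. (This is the formula used in the proof in [7]; its first occurrence there is misprinted.) The scheme runs as follows.

\smallskip
{\bf Step 1} \ Put $n=\mu=0$. Pick $x_0\in H$, $y_0\in Ax_0$ and
\begin{equation}
r_0\ge|x_0+y_0/\theta_0|.
\end{equation}

\smallskip
{\bf Step 2} \ While $r_n>\rho_\mu$, pick $y_n\in Ax_n$, write $w_n=y_n+\theta_\mu x_n$, compute
\begin{gather}
\lambda_n=\min\{1/(2\theta_\mu),\ \theta_\mu r_n^2/|w_n|^2\},\\
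x_{n+1}=x_n-\lambda_nw_n,\\
r_{n+1}^2=(1-2\theta_\mu\lambda_n)\,r_n^2+\lambda_n^2|w_n|^2,\qquad r_{n+1}\ge0,
\end{gather}
and replace $n$ by $n+1$. If $w_n=0$, then (2.3) means $\lambda_n=1/(2\theta_\mu)$.

\smallskip
{\bf Step 3} \ Now $r_n\le\rho_\mu$. Pick $z\in A0$, replace $r_n$ by $(1+|z|)\rho_\mu$ and then $\mu$ by $\mu+1$, and return to Step 2.

\bigskip
Let $\mu(n)$ be the value of $\mu$ with which $x_{n+1}$ is computed, and put $v_n=\theta_{\mu(n)}x_n$.

\bigskip
{\bf Theorem}, [7]. \ {\it For a maximal monotone $A$ with $D(A)=H$, every run of the scheme gives an infinite sequence $\{x_n\}$. If $A$ has a zero, then $x_n$ converges strongly to the zero of least norm. If $A$ has no zero, then $|x_n|\to\infty$. In both cases $v_n\to-a^0$ strongly, where $a^0$ is the point of least norm in $\overline{R(A)}$.}

\section{Proof of Theorem}

Minty's theorem [5] says that $A+\theta I$ is onto when $A$ is maximal monotone and $\theta>0$. So there are points $p_\mu$ with $q_\mu:=-\theta_\mu p_\mu\in Ap_\mu$, and
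\begin{equation}
(y-q_\mu,\,x-p_\mu)\ge0\quad\text{for all } x\in H,\ y\in Ax.
\end{equation}
We shall show that $x_n-p_{\mu(n)}\to0$, and then determine the behaviour of $p_\mu$. Inequality (3.1) can be rewritten as
\begin{equation}
(y+\theta_\mu x,\,x-p_\mu)\ge\theta_\mu|x-p_\mu|^2,
\end{equation}
and so, by the Cauchy--Schwarz inequality,
\begin{equation}
|x-p_\mu|\le|x+y/\theta_\mu|.
\end{equation}

We begin, as in [7], by checking that the current values of $n$, $\mu$ and $r_n$ always satisfy
\begin{equation}
|x_n-p_\mu|\le r_n.
\end{equation}
After Step 1 this follows from (2.2) and (3.3). In Step 2 put $c_n=(w_n,x_n-p_\mu)$, so that
\begin{equation}
|x_{n+1}-p_\mu|^2=|x_n-p_\mu|^2-2\lambda_nc_n+\lambda_n^2|w_n|^2.
\end{equation}
Here $c_n\ge\theta_\mu|x_n-p_\mu|^2$ by (3.2), and $1-2\theta_\mu\lambda_n\ge0$. Comparison with (2.5) shows that (3.4) is preserved. For Step 3, take $(x,y)=(0,z)$ in (3.3) to get $|q_\mu|\le|z|$. Then take $(x,y)=(p_\mu,q_\mu)$ in (3.3) with the index $\mu+1$ to get
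$$
|p_\mu-p_{\mu+1}|\le\rho_\mu|q_\mu|\le\rho_\mu|z|.
$$
Step 3 is entered with $|x_n-p_\mu|\le\rho_\mu$. Hence $|x_n-p_{\mu+1}|\le(1+|z|)\rho_\mu$, and (3.4) is again preserved.

\medskip
Next we show that Step 2 always ends. By (2.3) and (2.5), each of its updates satisfies
\begin{equation}
\lambda_n^2|w_n|^2\le\theta_\mu\lambda_nr_n^2\le r_n^2-r_{n+1}^2.
\end{equation}
Suppose that Step 2 runs forever with some $\mu$, and consider only the indices $n$ of this run. Then $r_n>\rho_\mu$, and $\{x_n\}$ is bounded by (3.4) and (3.6). For $E_n=|x_n-p_\mu|^2+2r_n^2$, (3.5) and (3.6) give
\begin{equation}
E_n-E_{n+1}\ge\lambda_n(2c_n+\theta_\mu r_n^2)\ge\lambda_n(2c_n+\theta_\mu\rho_\mu^2).
\end{equation}
Since $E_n\ge0$ and $c_n\ge0$, it follows that $\sum\lambda_n(1+c_n)<\infty$. Lemma 1 below, applied to $A+\theta_\mu I$, provides for each $a\in H$ a constant $C_a$ with
\begin{equation}
|w_n|\le C_a\bigl(1+|(w_n,x_n-a)|\bigr)\quad\text{for all } n.
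\end{equation}
Taking $a=p_\mu$ we obtain
$$
\sum|x_{n+1}-x_n|=\sum\lambda_n|w_n|\le C_{p_\mu}\sum\lambda_n(1+c_n)<\infty,
$$
so $x_n$ converges. Now take $a=\lim x_n$. For large $n$ we have $C_a|x_n-a|\le\frac12$, and then (3.8) gives $|w_n|\le2C_a$. By (2.3) and $r_n>\rho_\mu$, the numbers $\lambda_n$ stay away from $0$. This contradicts $\sum\lambda_n<\infty$. The lemma we used is the following.

\bigskip
{\bf Lemma 1}. \ {\it Let $B$ be monotone with $D(B)=H$, let $\{x_n\}$ be bounded and let $w_n\in Bx_n$. Then for every $a\in H$ there is a constant $C_a$ such that (3.8) holds.}

\smallskip
{\it Proof.} Given $u\in H$, pick $\eta\in B(a+u)$. From $(w_n-\eta,\,x_n-a-u)\ge0$ we get
$$
(w_n,u)\le|(w_n,x_n-a)|+|\eta|\sup_k|x_k-a-u|.
$$
Thus the vectors $e_n=w_n/(1+|(w_n,x_n-a)|)$ satisfy $\sup_n(e_n,u)<\infty$. The same holds for $-u$, so $\sup_n|(e_n,u)|<\infty$ for every $u\in H$. By the uniform boundedness principle, $\sup_n|e_n|<\infty$. \hfill$\square$

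\bigskip
Inequalities of this kind express the strong quasiboundedness of Browder and Hess [2], and are usually deduced from local boundedness, as in [1, Fact 3.1]. The use of the uniform boundedness principle to bound monotone operators is classical; compare [4].

We now know that $\mu$ runs through all its values, with finitely many updates for each. Infinitely many $\mu$ satisfy $\rho_{\mu+1}<\rho_\mu$, and for these Step 3 leaves $r_n>\rho_{\mu+1}$, so that an update follows. Hence $\{x_n\}$ is infinite and $\mu(n)\to\infty$. The vectors $z\in A0$ have a common bound $K$, by Lemma 1 with $B=A$ and $x_n=a=0$. Since Step 2 never increases the radius, (3.4) gives, once $\mu(n)\ge1$,
$$
|x_n-p_{\mu(n)}|\le(1+K)\,\rho_{\mu(n)-1}\to0.
$$
Consequently also $v_n+q_{\mu(n)}=\theta_{\mu(n)}(x_n-p_{\mu(n)})\to0$. The next lemma therefore completes the proof of the Theorem.

\bigskip
{\bf Lemma 2}. \ {\it The vectors $q_\mu$ converge strongly to the unique point of least norm in $\overline{R(A)}$. If $A$ has a zero, then $p_\mu$ converges strongly to the unique zero of least norm. Otherwise $|p_\mu|\to\infty$.}

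\smallskip
{\it Proof.} Let $\alpha>\beta>0$. The identity
$$
2(\alpha u-\beta v,\,u-v)=(\alpha+\beta)|u-v|^2-(\alpha-\beta)(|v|^2-|u|^2)
$$
shows that $(\alpha u-\beta v,u-v)\le0$ implies $|u-v|^2\le|v|^2-|u|^2$. For $\mu<\nu$ we have $(q_\mu-q_\nu,p_\mu-p_\nu)\ge0$, so this applies with $(\alpha,u,\beta,v)$ equal to $(\theta_\mu,p_\mu,\theta_\nu,p_\nu)$ and to $(1/\theta_\nu,q_\nu,1/\theta_\mu,q_\mu)$. We get
\begin{equation}
|p_\mu-p_\nu|^2\le|p_\nu|^2-|p_\mu|^2,\qquad
|q_\mu-q_\nu|^2\le|q_\mu|^2-|q_\nu|^2.
\end{equation}

By the second inequality $|q_\mu|$ is nonincreasing, hence convergent, and so $\{q_\mu\}$ is a Cauchy sequence. Let $q\in\overline{R(A)}$ be its limit. Multiplying (3.1) by $\theta_\mu$ and letting $\mu\to\infty$ gives $(y-q,q)\ge0$, that is,
$$
|q|^2+|y-q|^2\le|y|^2.
$$
This holds for all $y\in R(A)$, hence for all $y\in\overline{R(A)}$, which proves the first claim.

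By the first inequality in (3.9) $|p_\mu|$ is nondecreasing, and either $|p_\mu|\to\infty$ or $\{p_\mu\}$ is a Cauchy sequence with a limit $p$. In the latter case $q_\mu=-\theta_\mu p_\mu\to0$, so (3.1) gives $(y,x-p)\ge0$ whenever $y\in Ax$, and $0\in Ap$ by maximality. Thus $|p_\mu|\to\infty$ if there is no zero. If $x$ is a zero, then (3.1) with $y=0$ gives $(p_\mu,x-p_\mu)\ge0$, that is,
$$
|p_\mu|^2+|x-p_\mu|^2\le|x|^2.
$$
So $p_\mu$ is bounded and converges to a zero $p$. In the limit $|p|^2+|x-p|^2\le|x|^2$ for every zero $x$, and $p$ is the unique zero of least norm. \hfill$\square$

\bigskip
Lemma 2 is the statement which [7] quotes from [6]. The identity in its proof, and its use to produce Cauchy sequences, go back to Crandall and Pazy [3].

\bigskip
\bigskip
{\bf References}

\bigskip
[1] J.M. Borwein and L. Yao: Structure theory for maximally monotone operators with points of continuity. arXiv:1203.1101 (2012)

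\smallskip
[2] F.E. Browder and P. Hess: Nonlinear mappings of monotone type in Banach spaces. J. Functional Analysis {\bf 11}, 251--294 (1972)

\smallskip
[3] M.G. Crandall and A. Pazy: Semi-groups of nonlinear contractions and dissipative sets. J. Functional Analysis {\bf 3}, 376--418 (1969)

\smallskip
[4] P.M. Fitzpatrick, P. Hess and T. Kato: Local boundedness of monotone-type operators. Proc. Japan Acad. {\bf 48}, 275--277 (1972)

\smallskip
[5] G.J. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. {\bf 29}, 341--346 (1962)

\smallskip
[6] O. Nevanlinna: Global iteration schemes for monotone operators. Nonlinear Analysis {\bf 3}, 505--514 (1979)

\smallskip
[7] O. Nevanlinna: An iteration scheme for monotone operators in Hilbert spaces. Preprint No 22, Department of Mathematics, University of Oulu (1978); posted on arXiv with a postscript, December 2021

\smallskip
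[8] A.I. Perov and V.V. Yurgelas: On the convergence of an iterative process. Zh. Vychisl. Mat. Mat. Fiz. {\bf 17}, 859--870 (1977). English translation: U.S.S.R. Comput. Math. Math. Phys. {\bf 17}, no. 4, 45--56

\smallskip
[9] R.T. Rockafellar: Local boundedness of nonlinear, monotone operators. Michigan Math. J. {\bf 16}, 397--407 (1969)

\end{document}
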